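\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\mx}[1]{\boldsymbol{#1}}
\newcommand{\iniv}{\boldsymbol{\pi}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{On the Maximal Correlation of Exponential Distributions
with Acyclic Phase Type Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buchholz studied acyclic phase type representations of the exponential
distribution that are built by appending one phase at a time. He showed that
the largest coefficient of correlation they reach with $n$ phases satisfies
$\rho^{+(1)}=0$ and $\rho^{+(n+1)}=\rho^{+(n)}+\frac14(1-\rho^{+(n)})^2$, and
tends to $1$. We give a simpler proof. Conditioning on the set of visited
phases reduces the recursion to the inequality $w\ge w^2$ for a probability
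$w$ and the completion of a square, for parallel and sequential composition
alike. A second short argument extends the upper bound to all acyclic
representations with $n$ phases. Representations with cycles are not treated.
\end{abstract}

\section{Introduction}

A \textit{phase type distribution} (PHD) is the distribution of the absorption
time of a finite Markov chain. One phase suffices for an exponential
distribution. More are needed if two exponential times are to be correlated
through the states in which their chains start or stop. Every phase enlarges
the model in which the distributions are used, so one wants to know how much
correlation $n$ phases can provide.

The main result of Buchholz \cite[Section~5]{Bu21} answers this question for
\textit{acyclic} PHDs (APHDs) that are generated by appending one phase after
another. It consists of a recursion for the maximal coefficient of
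correlation, representations that attain the maximum, and the convergence of
the maximum to $1$. We state it as Theorem~\ref{th:main} and prove it from
first principles. The proof follows a single number through the construction,
namely the variance that remains, on average, once the path of the chain is
known. This number is a sum with one term per phase, so the effect of a new
phase can be read off directly. The same number also shows that Buchholz's
representations are optimal among all APHDs. This settles the acyclic case of
a question in the conclusions of \cite{Bu21}.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:related}
discusses earlier work. Section~\ref{sec:step} analyzes the addition of one
phase, and Section~\ref{sec:positive} contains the main theorem.
Section~\ref{sec:all}, which is not needed for the main theorem, deals with
arbitrary APHDs. The proofs of the three theorems are in the appendix.

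\section{Basic Model}
\label{sec:model}

A PHD $(\iniv,\mx{D})$ of order $n$ is given by a probability vector $\iniv$
and a sub-generator $\mx{D}$ on $n$ transient states, the phases. The vector
of absorption rates is $\mx{d}=-\mx{D}\one$. Phase $i$ has rate
$\mu_i=-\mx{D}(i,i)$ and mean holding time $t_i=1/\mu_i$. The PHD is an APHD
if $\mx{D}$ is upper triangular for some numbering of the phases. It is
\textit{normalized} if its absorption time $X$ is exponentially distributed
with mean $1$. Scaling does not change a coefficient of correlation, so other
means need not be considered.

An APHD visits each phase at most once. Let $S$ be the random, non-empty set
of phases that it visits. Drawing first the path and then the holding times
gives
\begin{equation}
\label{eq:sum}
X=\sum_{i\in S}t_iU_i ,
\end{equation}
where $U_1,\ldots,U_n$ are exponential with mean $1$ and independent of each
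other and of $S$. We define the \textit{residual variance}
\begin{equation}
\label{eq:v}
v=E\bigl(\Var(X\mid S)\bigr)=\sum_{i=1}^nP(i\in S)\,t_i^2 ,
\quad\mbox{and note that}\quad
E(X)=\sum_{i=1}^nP(i\in S)\,t_i .
\end{equation}
A \textit{reversal} of an APHD is an APHD with the same phases and rates that
traverses each path in the opposite direction with the same probability. It
has the same distribution of $S$, and hence the same distribution of $X$ and
the same $v$.

As in \cite{Bu21}, two normalized APHDs with absorption times $X$ and $Y$ are
composed in one of two ways. In a \textit{parallel} composition, the two entry
states are drawn from a joint distribution with marginals $\iniv_X$ and
$\iniv_Y$. In a \textit{sequential} composition, the entry state of the second
chain is drawn depending on the exit state of the first, in such a way that
its distribution is $\iniv_Y$. Apart from this the chains run independently.

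Let $S$ and $T$ be the two sets of visited phases. In both compositions, $X$
and $Y$ are independent given $(S,T)$, with means $E(X\mid S)$ and
$E(Y\mid T)$. Since $\Var(X)=\Var(Y)=1$, these conditional means have
variances $1-v_X$ and $1-v_Y$. By the Cauchy--Schwarz inequality, the
coefficient of correlation satisfies
\begin{equation}
\label{eq:cs}
\rho_{X,Y}=\Cov\bigl(E(X\mid S),E(Y\mid T)\bigr)\le\sqrt{(1-v_X)(1-v_Y)} .
\end{equation}
If the chains have the same phases and rates and always $S=T$, then the two
conditional means coincide and $\rho_{X,Y}=1-v_X$. The task is therefore to
make $v$ small.

\section{Related Work}
\label{sec:related}

Bladt and Nielsen \cite{BlNi10} compose two APHDs with rates $1,\ldots,n$
sequentially and reach the coefficient of correlation
$1-\frac1n\sum_{i=1}^n\frac1i$. He, Zhang and Vera \cite{HeZV12} show that
this is optimal under additional conditions on the row and column sums of the
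matrices involved. Buchholz, Felko and Kriege \cite{BFK13} study
transformations of a given APHD that increase the attainable first joint
moment.

The consecutive construction, the recursion and the optimal rates below are
due to Buchholz \cite{Bu21}. His proof first describes the admissible
extensions by two parameters $p$ and $q$, using the transient distribution of
the chain. It then inverts the extended sub-generator, expands the coefficient
of correlation as a rational function of $p$ and $q$, eliminates $q$ by
differentiation, and maximizes a quadratic in $p$. Two further theorems on
time reversal transfer the result to the sequential composition. We keep the
induction on $n$ and the final quadratic. The other steps become unnecessary
because we condition on the whole path, where \cite{Bu21} conditions on the
entry or the exit state. No result of \cite{Bu21} is used.

Our tools are classical. The description of an APHD as a mixture of paths goes
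back to Cumani \cite{Cu82}, and \cite{Bu21} uses it to construct arrival
processes. Cumani's reduction to canonical form rests on the identity
\begin{equation}
\label{eq:split}
\frac1{1+ts}=\frac1{1+ps}\left(\frac pt+\Bigl(1-\frac pt\Bigr)\frac1{1+ts}\right),
\qquad 0<p\le t,\ s\ge0 ,
\end{equation}
which holds because the bracket equals $(1+ps)/(1+ts)$. Read as an identity of
Laplace transforms, it splits an exponential time with mean $t$ into one with
mean $p$ and a remainder. The remainder is $0$ with probability $p/t$ and is
otherwise exponential with mean $t$. The same splitting underlies the
exponential autoregressive process of Gaver and Lewis \cite{GaLe80}, and
Lawrance and Lewis \cite{LaLe83} build dependent exponential pairs from random
linear combinations of this kind.

\section{Appending a Phase}
\label{sec:step}

An \textit{extension} of a normalized APHD $(\iniv,\mx{D})$ is an APHD of the
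form
\begin{equation}
\label{eq:ext}
\iniv'=\bigl((1-p)\iniv,\;p\bigr),\qquad
\mx{D}'=\begin{pmatrix}\mx{D}&\mx{f}\\ \mx{0}&-\mu\end{pmatrix},
\end{equation}
with $0\le p<1$, $\mx{0}\le\mx{f}\le\mx{d}$ and $\mu>0$. An APHD is
\textit{consecutively generated} if it arises from a single phase of rate $1$
by a sequence of normalized extensions. This includes all representations over
which \cite{Bu21} optimizes, where $\mx{f}=(1-q)\mx{d}$ and $\mu=(1-q+pq)/p$
for some $q\in[0,1]$.

\begin{theorem}
\label{th:step}
Let a normalized APHD have residual variance $v$. Every normalized extension
(\ref{eq:ext}) of it has residual variance
\begin{equation}
\label{eq:step}
v'\ge(1-p)v+p^2 .
\end{equation}
For each $p\in(0,1)$, the extension with $\mx{f}=\mx{d}$ and $\mu=1/p$ is
normalized and gives equality.
\end{theorem}

The reason is that the new phase has to contribute $p$ to the mean, and it
does so with the least residual variance if it is always visited.

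Put $p_1=1$ and apply the equality case with $p=p_2,\ldots,p_n\in(0,1)$ in
turn. We call the result the \textit{forward chain}. Its phase $k$ has mean
holding time $p_k$. It starts in phase $k$ with probability
\begin{equation}
\label{eq:pi}
\iniv(k)=p_k\prod_{j=k+1}^n(1-p_j)
\end{equation}
and then runs through $k,k+1,\ldots,n$. The \textit{backward chain} has the
same phases and rates and starts in phase $n$. After phase $k$ it stops with
probability $p_k$ and otherwise moves to phase $k-1$. Its path is
$n,n-1,\ldots,k$ with probability (\ref{eq:pi}), so it is a reversal of the
forward chain.

\section{Positive Correlation}
\label{sec:positive}

Define
\begin{equation}
\label{eq:delta}
\delta_1=p_1=1,\qquad
\delta_{n+1}=\delta_n-\frac{\delta_n^2}{4},\qquad
p_{n+1}=\frac{\delta_n}{2} .
\end{equation}
Both sequences are positive and strictly decreasing. They come from minimizing
the right side of (\ref{eq:step}), since for every $p$
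\begin{equation}
\label{eq:square}
(1-p)\delta_n+p^2=\delta_{n+1}+(p-p_{n+1})^2 .
\end{equation}

\begin{theorem}[Buchholz]
\label{th:main}
Let $\rho^{+(n)}=1-\delta_n$, that is,
\[
\rho^{+(1)}=0,\qquad
\rho^{+(n+1)}=\rho^{+(n)}+\tfrac14\bigl(1-\rho^{+(n)}\bigr)^2 .
\]
\begin{itemize}
\item[i)] If each of $X$ and $Y$ is represented by a consecutively generated
APHD of order $n$ or by a reversal of one, then $\rho_{X,Y}\le\rho^{+(n)}$ in
every parallel or sequential composition.
\item[ii)] With $p_1,\ldots,p_n$ from (\ref{eq:delta}), equality holds for two
forward chains started in the same phase. It also holds for a backward chain
followed by a forward chain that starts in the phase where the backward chain
stopped.
\item[iii)] $\rho^{+(n)}\to1$. More precisely, $1-\rho^{+(n)}\le4/(n+3)$ and
$n(1-\rho^{+(n)})\to4$.
\end{itemize}
\end{theorem}

The rates in ii) are $\mu_1=1$ and $\mu_{k+1}=2/(1-\rho^{+(k)})$, that is,
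$1,2,\frac83,\frac{128}{39},\ldots$ They increase, so the forward chain is in
the first canonical form of \cite{Bu21}, and the backward chain, after
renumbering, is in the second. The point $(p_2,\ldots,p_n)$ maximizes the
polynomial $1-v$ of the forward chain over $(0,1)^{n-1}$. Hence the partial
derivatives vanish there, a fact that is checked separately in \cite{Bu21}.

By iii), the distance to perfect correlation is asymptotically $4/n$, compared
with $(\ln n)/n$ for the construction of \cite{BlNi10}. Every value in
$[0,\rho^{+(n)}]$ is reached by mixing a coupling from ii) with the
independent coupling, as in \cite{BlNi10}, because $E(XY)$ is linear in the
coupling.

\section{Beyond Consecutive Generation}
\label{sec:all}

Theorem~\ref{th:step} applies only if the APHD is an extension of a smaller
normalized one. For an arbitrary normalized APHD we use (\ref{eq:split})
instead, to split a copy of the fastest phase off every path. What remains is
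a sum of the form (\ref{eq:sum}) with one phase fewer, and inequality
(\ref{eq:step}) appears again.

\begin{theorem}
\label{th:all}
Every normalized APHD of order $n$ has $v\ge\delta_n$. Equality is possible
only if its mean holding times are $p_1,\ldots,p_n$ from (\ref{eq:delta}) in
some order. Every parallel or sequential composition of normalized APHDs of
orders $n_X$ and $n_Y$ satisfies
\[
\rho_{X,Y}\le\sqrt{\rho^{+(n_X)}\rho^{+(n_Y)}} .
\]
\end{theorem}

Thus $\rho^{+(n)}$ is the maximum over all pairs of normalized APHDs with at
most $n$ phases each. A pair that attains it has exactly the rates of
Theorem~\ref{th:main} in both components. Since $\frac83$ is not an integer,
the rates $1,\ldots,n$ of \cite{BlNi10} give a strictly smaller value for
every $n\ge3$.

\section{Conclusions}

The recursion for the maximal correlation results from minimizing
$(1-p)v+p^2$ over $p$, where $v$ is the residual variance. For consecutively
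generated APHDs, the upper bound needs only the equation for the mean in each
step. For arbitrary APHDs it needs, in addition, the splitting of an
exponential time.

Whether PHDs with cycles can exceed $\rho^{+(n)}$ is not decided here. Their
paths may visit the fastest phase repeatedly, so removing one visit does not
lower the order. The minimal negative correlation for a given order is not
addressed either.

\appendix

\section{Proof of Theorem~\ref{th:step}}

In the extension, the probability of visiting each old phase is multiplied by
$1-p$. Let $w$ be the probability of visiting the new phase. By (\ref{eq:v}),
the equation for the mean is $1=(1-p)+w/\mu$, so $w/\mu=p$. Since $w\ge w^2$,
\[
v'=(1-p)v+\frac{w}{\mu^2}\ge(1-p)v+p^2 .
\]
If $\mx{f}=\mx{d}$ and $\mu=1/p$, the absorption time has the Laplace
transform $\bigl(p+\frac{1-p}{1+s}\bigr)\frac1{1+ps}=\frac1{1+s}$. So this
extension is normalized, and $w=1$ gives equality. \qed

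\section{Proof of Theorem~\ref{th:main}}

i) A single phase of rate $1$ has $v=1=\delta_1$. By (\ref{eq:step}) and
(\ref{eq:square}), $v\ge\delta_n$ implies $v'\ge\delta_{n+1}$. Hence every
consecutively generated APHD of order $n$, and every reversal of one, has
$v\ge\delta_n$. Now apply (\ref{eq:cs}).

\smallskip\noindent
ii) For the forward chain with the parameters (\ref{eq:delta}), every step of
this induction is an equality. So the forward and the backward chain have
$v=\delta_n$. The entry state of the former and the exit state of the latter
both have distribution (\ref{eq:pi}), so both compositions are admissible. In
both of them $S=T$, and hence $\rho_{X,Y}=1-\delta_n$.

\smallskip\noindent
iii) The recursion gives $1/\delta_{n+1}-1/\delta_n=1/(4-\delta_n)\ge\frac14$,
so $\delta_n\le4/(n+3)$. These increments therefore tend to $\frac14$, and
$n\delta_n\to4$. \qed

\section{Proof of Theorem~\ref{th:all}}

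The last claim follows from the first and (\ref{eq:cs}). We prove the first
two claims, by induction on $n$, for every sum (\ref{eq:sum}) that is
exponential with mean $1$. Here $t_1,\ldots,t_n>0$, and $S$ may be any random
non-empty subset of $\{1,\ldots,n\}$ that is independent of the $U_i$. It need
not come from a Markov chain. For $n=1$ we have $t_1=1$ and $v=1$.

Let $n\ge2$, and number the phases so that $p=t_n$ is the smallest of the
$t_i$. Put $J=\max S$. Obtain $R$ from $S$ by deleting $J$ with probability
$p/t_J$, independently of the $U_i$. If $n\in S$, then $n$ is deleted with
certainty, so $R\subseteq\{1,\ldots,n-1\}$. Moreover,
\begin{equation}
\label{eq:loss}
v-E\Bigl(\sum_{i\in R}t_i^2\Bigr)=E\Bigl(\frac{p}{t_J}\,t_J^2\Bigr)\ge p^2 .
\end{equation}

Let $Z=\sum_{i\in R}t_iU_i$. Apply (\ref{eq:split}) to the factor with index
$J$ in $E(e^{-sX}\mid S)=\prod_{i\in S}(1+t_is)^{-1}$ and take expectations.
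This gives $E(e^{-sX})=E(e^{-sZ})/(1+ps)$, and therefore
\[
E(e^{-sZ})=\frac{1+ps}{1+s}=p+\frac{1-p}{1+s} .
\]
Letting $s\to\infty$ shows that $P(R=\emptyset)=P(Z=0)=p$. In particular,
$p\le1$.

If $p=1$, then $v\ge1>\delta_n$ by (\ref{eq:loss}). If $p<1$, the transform
shows that $Z$, conditioned on $R\ne\emptyset$, is exponential with mean $1$.
The conditioning affects neither the distribution of the $U_i$ nor their
independence of $R$. So the conditioned sum has the form (\ref{eq:sum}) with
mean holding times $t_1,\ldots,t_{n-1}$, and by induction its residual
variance $\tilde v$ is at least $\delta_{n-1}$. By (\ref{eq:loss}) and
(\ref{eq:square}),
\[
v\ge(1-p)\tilde v+p^2\ge(1-p)\delta_{n-1}+p^2=\delta_n+(p-p_n)^2\ge\delta_n .
\]
Equality forces $t_n=p_n$ and $\tilde v=\delta_{n-1}$. By induction,
$t_1,\ldots,t_{n-1}$ are then $p_1,\ldots,p_{n-1}$ in some order. \qed

\end{document}
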